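# On the Expressivity of Curvature Filtrations on Strongly Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistent homology of the Ollivier–Ricci curvature filtration separates the $4\times4$ rook's graph from the Shrikhande graph, which 2-FWL cannot do. Ballester and Rieck give this pair as their one example of such behaviour and leave a general result open. We show how far the example extends. The curvature diagrams of two strongly regular graphs with equal parameters can have bottleneck distance $1-O(n^{-1/5})$, and the distance is always below $1-\frac12n^{-1/4}$. The graphs behind the lower bound have girth three and edges whose curvature tends to $-1$. We also prove that every integer-weighted triangle-free graph occurs as the non-constant part of the curvature filtration of a strongly regular graph. In the parameter family that begins with the rook's graph, a single 2-FWL class realises $\exp(n^{1/3+o(1)})$ different diagrams.

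## 1 Introduction

Ballester and Rieck [1] prove that persistent homology can match every level of the Weisfeiler–Leman hierarchy. Their proof encodes the output of the test in the filtration, so it does not describe the filtrations used in practice. For these, they point to one pair on which vertices and edges alone suffice to surpass 2-FWL: the rook's graph and the Shrikhande graph, filtered by Ollivier–Ricci curvature. The same pair underlies the expressivity theorem of Southern et al. [15, Theorem 6]. Its diagrams are at bottleneck distance $1/6$.

The available evidence suggests that this is an accident of small graphs. Without clique expansion, the reported success rate is zero on seven of the nine families of strongly regular graphs in [1, Table 1]. For many parameter sets, curvature is provably constant [5, 7, 11]. We show that the example is not an accident, by determining how far apart the diagrams can be and how many can occur.

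**Contributions.** We prove three results.

1. Over all pairs of strongly regular graphs with equal parameters, the supremum of the bottleneck distance is exactly $1$. Distances approaching $1$ also occur for distance-regular graphs of every diameter. To our knowledge, this gives the first strongly regular graphs of girth three known to have a negatively curved edge.
2. Every triangle-free graph with positive integer edge weights can be planted as the curvature filtration of a strongly regular graph, with all other edges entering last.
3. For the parameters $(q^2(q+2),q(q+1),q,q)$ with $q$ prime, we determine the number of different diagrams up to logarithmic factors in the exponent.

The first result concerns graphs constructed by van Dam and Guo [8] and by van Dam and Koolen [9]; what is new is their curvature. The other two rest on a new planting argument for a construction of Wallis [17] and Fon-Der-Flaass [10].

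**Guide for readers.** Section 2 fixes notation, and Section 3 reduces curvature to a matching problem. Sections 4 and 5 state the results. Appendix A discusses earlier work, and Appendix B contains all proofs.

## 2 Background & Notation

Graphs are finite and simple. Apart from the planted graphs $H$ of Section 5, they are connected and not complete.

**Strongly regular graphs.** A $k$-regular graph on $n$ vertices is *amply regular* with parameters $(n,k,\lambda,\mu)$ if adjacent vertices have $\lambda$ common neighbours and vertices at distance two have $\mu$. It is *strongly regular* if it also has diameter two. We write $b=k-\lambda-1$. In a strongly regular graph, $(n-k-1)\mu=kb$.

The two-dimensional folklore Weisfeiler–Leman test, 2-FWL, does not distinguish strongly regular graphs with equal parameters. The same holds for distance-regular graphs [3] with equal intersection arrays, since the colouring of pairs by distance is stable.

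**The curvature filtration.** Let $m_x$ be the uniform measure on the neighbours of $x$. The *Ollivier–Ricci curvature* [13] of an edge is
$$\kappa(xy)=1-W_1(m_x,m_y),$$
where $W_1$ is the Wasserstein distance for the shortest-path metric. As in [1], all vertices enter first, at value $-1$, and an edge $e$ enters at $\kappa(e)$. We do not fill in cliques. In diameter two, $\kappa>-1$ by Proposition 1 below. In larger diameter we only use one-dimensional homology, so any sufficiently low vertex value will do.

Fix a minimum spanning tree for $\kappa$. The diagram $\mathcal D_0$ has one essential point and a point $(-1,\kappa(e))$ for each tree edge. The diagram $\mathcal D_1$ has a point $(\kappa(e),\infty)$ for each other edge. We write $d_B(G,G')$ for the larger of the bottleneck distances in dimensions $0$ and $1$.

## 3 Properties of the Curvature Filtration

For an edge $xy$ of an amply regular graph, put
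$$C=N(x)\cap N(y),\qquad A=N(x)\setminus(C\cup\{y\}),\qquad B=N(y)\setminus(C\cup\{x\}).$$
Then $|A|=|B|=b$. The *deficiency* $\delta(xy)$ is $b$ minus the size of a maximum matching between $A$ and $B$. By the König–Hall theorem,
$$\delta(xy)=\max_{S\subseteq A}\bigl(|S|-|N(S)\cap B|\bigr)=\max_{S,T}\bigl(|S|+|T|-b\bigr),\tag{1}$$
where the second maximum ranges over $S\subseteq A$ and $T\subseteq B$ with no edges between them.

The next two statements are variants of known facts [2, 4].

**Proposition 1.** *Every edge of an amply regular graph satisfies*
$$\kappa\le\frac{\lambda-\max\{\delta-1,0\}}{k},$$
*with equality if the graph is strongly regular.*

**Proposition 2.** *The number of ordered pairs of distinct non-adjacent vertices in $C$ is at least $(\mu-1)\delta$. In particular, $(\mu-1)\delta\le\lambda(\lambda-1)$.*

Our examples use one source of deficiency. Call $a\in A$ *stranded* if it has no neighbour in $B$. Equivalently, every common neighbour of $a$ and $y$ other than $x$ is adjacent to $x$. By (1), $\delta(xy)$ is at least the number of stranded vertices.

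## 4 The Distance Between Diagrams

Our first theorem shows that curvature can separate 2-FWL-equivalent graphs by a constant margin, and identifies the best constant.

**Theorem 1.**

*(a) For every prime power $q$, there are strongly regular graphs $G_q$ and $G_q'$, both with parameters*
$$\bigl((q^2+1)(q^3+1),\ q^2(q+1),\ q^2-1,\ q+1\bigr),$$
*such that*
$$d_B(G_q,G_q')=1-\frac1q-\frac1{q+1}.$$
*Every edge of $G_q$ has curvature $(q-1)/q^2$. The minimum curvature of $G_q'$ is*
$$-\frac{q^3-2q^2-q+1}{q^3+q^2}.$$

*(b) Any two strongly regular graphs on $n$ vertices with equal parameters satisfy $d_B<1-\frac12n^{-1/4}$.*

For $q=3$, the parameters are $(280,36,8,4)$. One graph has constant curvature $8/36$, while the other has edges of curvature $-7/36$.

The Lin–Lu–Yau variant of curvature equals $(\lambda+2-\delta)/k$ on strongly regular graphs [2]. On these edges it is $-(q^2-2q-1)/(q^2+q)$, which is negative for all $q\ge3$. Li and Liu [12, Remark 1.7] ask whether this curvature is non-negative on amply regular graphs with $\lambda\ge1$ and $\mu\ge2$. The answer is thus negative even in diameter two and with $\lambda$ and $\mu$ arbitrarily large.

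A similar separation occurs in every diameter.

**Theorem 2.** *For every $D\ge2$ and every prime power $q$, there are two distance-regular graphs of diameter $D$ with equal intersection arrays whose one-dimensional diagrams have bottleneck distance at least $1-2/q$. The first has constant positive curvature. The second has edges of curvature below $-1+3/q$.*

## 5 The Variety of Diagrams

The pairs above already differ in their minimum curvature. We next show that the filtration also carries topological information. Consider the parameters
$$\mathcal P_q=\bigl(q^2(q+2),\ q(q+1),\ q,\ q\bigr).$$
For $q=2$, these are the parameters of the rook's graph and the Shrikhande graph. By Proposition 1, the largest possible curvature is $1/(q+1)$.

**Theorem 3.** *There is a constant $q_0$ with the following property. Let $H$ be a triangle-free graph with positive integer edge weights $w$, and let $q\ge q_0$ be a prime power with*
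$$|V(H)|+\sum_{e\in E(H)}(w(e)+1)\le\frac{q}{200\ln q}.$$
*Then some strongly regular graph with parameters $\mathcal P_q$ contains $H$ as an induced subgraph and has*
$$\kappa(e)=\frac1{q+1}-\frac{w(e)}{q(q+1)}\quad\text{for }e\in E(H),$$
*while all its other edges have curvature $1/(q+1)$.*

Take, for instance, a cycle and a path, each with four edges of unit weight. The resulting strongly regular graphs have the same parameters and the same multiset of curvatures, but different diagrams. Persistent homology is therefore strictly more expressive than the curvature values alone, even within one 2-FWL class.

**Theorem 4.** *For prime $q$, let $M(q)$ be the number of different pairs $(\mathcal D_0,\mathcal D_1)$ among strongly regular graphs with parameters $\mathcal P_q$. As $q\to\infty$,*
$$\exp\bigl(\Omega(q/\log q)\bigr)\le M(q)\le\exp\bigl(O(q\log q)\bigr).$$
*Hence $M(q)=\exp(n^{1/3+o(1)})$. The lower bound already holds for $\mathcal D_0$.*

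Filling in cliques does not change $\mathcal D_0$, so the lower bound holds at every expansion level considered in [1].

## 6 Discussion

The separation of the rook's graph from the Shrikhande graph extends in two ways. Its margin can be raised from $1/6$ to any value below $1$. The two graphs can also be replaced by $\exp(n^{1/3-o(1)})$ graphs with pairwise different diagrams. These are existence results, and they do not predict a high success rate on typical strongly regular graphs.

Three questions remain. Theorem 1 leaves a gap between the exponents $1/5$ and $1/4$. The strongly negative edges that we exhibit form a vanishing fraction of all edges, and we do not know whether a strongly regular graph of girth three can be negatively curved everywhere. Finally, we do not know whether Theorem 3 holds for graphs $H$ with triangles.

## Appendix A: Extended Literature Review

In graph learning, Southern et al. [15] show that Forman–Ricci and resistance curvature cannot distinguish distance-regular graphs with equal intersection arrays. They use the rook's graph and the Shrikhande graph to show that Ollivier–Ricci curvature sometimes can. Later comparisons of filtrations on strongly regular graphs [1, 16] are experimental.

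In discrete geometry, Bonini et al. [2] express Lin–Lu–Yau curvature through local matchings. Proposition 1 is the counterpart of their formula for the non-lazy walk. Positive lower bounds are known when $\lambda\le\mu$ and $\mu\ge2$ [4, 11, 12], and in that range Proposition 2 corresponds to the estimate of [4]. Chen, Liu and Zhang [5] prove that $\delta=0$ for conference graphs with more than five vertices and for several other dense families. Passing to the smaller side of a Hall obstruction, as we do in Lemma 1, is also a step in their argument.

Cushing et al. [7] determine the curvature of distance-regular graphs of girth four. To our recollection, they also conjecture non-negativity for strongly regular graphs of girth three, a statement that Theorem 1 refutes.

In larger diameter, some negative examples follow directly from Terwilliger graphs, in which every vertex of $A$ is stranded. The locally Petersen graphs with $\mu=2$ are of this kind [3], and [6] studies the curvature of Terwilliger graphs. We know of no earlier curvature computation for the graphs of [8] or [9].

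## Appendix B: Theorems & Proofs

### B.1 Local Matchings

**Proof of Proposition 1.** The distance $W_1$ depends only on the difference of the two measures, so the mass on $C$ may stay in place. By Birkhoff's theorem, $kW_1(m_x,m_y)$ is the least total distance of a bijection from $A\cup\{y\}$ to $B\cup\{x\}$. These sets are disjoint and have $k-\lambda$ elements each. If $\delta'$ is the deficiency of the bipartite graph between them, then
$$kW_1(m_x,m_y)\ge k-\lambda+\delta',$$
with equality in diameter two.

A subset of $A\cup\{y\}$ that contains $y$ has all of $B\cup\{x\}$ as neighbours. A non-empty $S\subseteq A$ has $|N(S)\cap B|+1$ neighbours there. Hence $\delta'=\max\{\delta-1,0\}$. ∎

**Proof of Proposition 2.** Each vertex of $A$ has exactly $\mu-1$ neighbours in $B\cup C$. Each vertex of $B$ has at most $\mu-1$ neighbours in $A$. Writing $e(A,C)$ for the number of edges between $A$ and $C$, we get
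$$(\mu-1)|S|\le(\mu-1)|N(S)\cap B|+e(A,C)\qquad\text{for all }S\subseteq A.$$
A vertex $c\in C$ has exactly $\lambda-1$ neighbours in $A\cup C$. It therefore has as many neighbours in $A$ as non-neighbours in $C\setminus\{c\}$. The claim follows from (1). ∎

### B.2 Proof of Theorem 1

**The graph $G_q$.** Let $E=\mathbb F_{q^2}$ and $\bar z=z^q$. For $v,v'\in E^2$, put $s(v,v')=v_1\bar v_2'-v_2\bar v_1'$. On $E\times E^2\times E$, the form
$$\langle(t,v,z),(t',v',z')\rangle=t\bar z'-z\bar t'+s(v,v')$$
is a scalar multiple of a non-degenerate Hermitian form. Let $G_q$ be the graph on its isotropic projective points, with adjacency given by orthogonality.

This is the collinearity graph of the generalised quadrangle $H(3,q^2)$ [14, Chapter 3]. It is strongly regular with the stated parameters, and the common neighbours of adjacent vertices form a clique. By Propositions 1 and 2, all its edges have curvature $\lambda/k=(q-1)/q^2$.

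Let $p=(0,0,1)$. The vertices at distance two from $p$ are represented by $(1,v,z)$ with $(v,z)$ in
$$U=\{(v,z):z-\bar z=s(v,v)\}.$$
Each $v\in E^2$ has $q$ points of $U$ above it, whose second coordinates form a coset of $\mathbb F_q$. Distinct points of $U$ are adjacent exactly when
$$z-\bar z'=s(v,v').\tag{2}$$
Put
$$\Omega=\{v\ne0:s(v,v)=0\}=\{w\xi:w\in E^\times,\ \xi\in\mathbb F_q^2\setminus\{0\}\}.$$
Given $(v,z)\in U$ and $v'$, equation (2) determines $z'$. Substitution shows that $(v',z')\in U$ exactly when $s(v-v',v-v')=0$. Thus $(v,z)$ has one neighbour above $v'$ if $v'-v\in\Omega$, and none otherwise.

The set $\Omega\cup\{0\}$ is a union of $q+1$ pairwise complementary two-dimensional $\mathbb F_q$-spaces in two ways:
$$L_\xi=E\xi\quad(\xi\in\mathbb P^1(\mathbb F_q)),\qquad\text{and}\qquad M_w=w\mathbb F_q^2\quad(w\in E^\times/\mathbb F_q^\times).$$
A neighbour $(0,\xi,c)$ of $p$ is adjacent to $(v,z)$ exactly when $s(v,\xi)=-\bar c$. The neighbours of $p$ therefore correspond to the cosets of the spaces $L_\xi$, and each is adjacent to the points of $U$ above its coset.

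**The graph $G_q'$.** We replace the first family of cosets by the second. This is the construction of [8, Section 3.4], written in coordinates. The vertices are $p$, the cosets of the spaces $M_w$, and $U$. Adjacency within $U$ is unchanged. A coset is adjacent to $p$, to the other cosets parallel to it, and to the points of $U$ above it. There are no other edges.

The order and degree are those of $G_q$. We check the numbers of common neighbours.

- Two points of $U$ above $v$ and $v'$ share $q+1$ cosets if $v=v'$, one if $v-v'\in\Omega$, and none otherwise. This holds for both families, so their count is unchanged.
- The vertex $p$ shares $q^2-1$ neighbours with a coset and $q+1$ with a point of $U$.
- Parallel cosets share $p$ and $q^2-2$ cosets. Non-parallel cosets share $p$ and the $q$ points above their intersection.
- Let $X$ be a coset of $M_w$ and let $(v,z)\in U$. If $v\in X$, they share one point above each of the $q^2-1$ other elements of $X$. If $v\notin X$, they share the coset $v+M_w$ and one point above $X\cap(v+M_{w'})$ for each of the $q$ other spaces $M_{w'}$.

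So $G_q'$ is strongly regular with the same parameters as $G_q$.

**Edges between a coset and $U$.** Let $y=(v,z)$ and $x=X=v+M_w$. We label the points above $X$ by $(\xi,\tau)\in\mathbb F_q^2\times\mathbb F_q$, setting
$$[\xi,\tau]=\bigl(v+w\xi,\ \bar z+s(v+w\xi,v)+\tau\bigr).$$
Then $y=[0,0]$. Using $\overline{s(v,v')}=-s(v',v)$, condition (2) for $[\xi,\tau]$ and $[\xi',\tau']$ becomes
$$\tau-\tau'=s(w\xi,w\xi')=w\bar w\det(\xi,\xi').$$
Hence $C=\{[\xi',0]:\xi'\ne0\}$.

Let $\xi\ne0$ and $\tau\ne0$. Then $[\xi,\tau]\in A$, and the equation $w\bar w\det(\xi,\xi')=\tau$ has $q$ solutions $\xi'$, all non-zero. So $[\xi,\tau]$ has $q=\mu-1$ neighbours in $C$ and is stranded. There are $(q^2-1)(q-1)$ such vertices.

The rest of $A$ can be matched. The vertex $p$ and the $q-1$ points $[0,\tau]$ with $\tau\neq0$ are all adjacent to the $q$ other cosets through $v$, which lie in $B$. Each of the $q^2-1$ other cosets parallel to $X$ has a neighbour of $y$ above it, and these neighbours are distinct elements of $B$. Therefore
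$$\delta(xy)=\delta^*:=(q^2-1)(q-1).$$

**The other edges.** If neither endpoint lies in $U$, then $C$ is a clique and $\delta=0$. If both do, then $C$ consists of one coset and a clique of $q^2-2$ points. Proposition 2 then gives $q\delta\le2(q^2-2)$, so $\delta\le2q-1\le\delta^*$. The minimum curvature of $G_q'$ is thus $\kappa^*=(\lambda-\delta^*+1)/k$, as stated.

**The distance.** Every vertex other than $p$ lies on at least two edges between a coset and $U$, so these edges contain a cycle. Hence $\mathcal D_1(G_q')$ contains $(\kappa^*,\infty)$, whereas all points of $\mathcal D_1(G_q)$ equal $(\lambda/k,\infty)$. This gives $d_B\ge\lambda/k-\kappa^*$.

Conversely, the diagrams have equally many points of each kind, and all edge values lie in $[\kappa^*,\lambda/k]$. So
$$d_B(G_q,G_q')=\frac{\delta^*-1}{k}=\frac{q^2-q-1}{q^2+q},$$
which proves (a).

**The upper bound.** If $\mu=1$, every vertex of $A$ is stranded, so $\delta=b$ on all edges and $d_B=0$. Let $\mu\ge2$, and let $\delta$ be the largest deficiency in either graph. As above, $d_B\le\max\{\delta-1,0\}/k$.

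We may assume that $\varepsilon:=1-(\delta-1)/k<1/2$, so that $b\ge\delta>k/2$. From $\delta\le b$ we get $\varepsilon>\lambda/k$. Proposition 2 gives $\lambda^2\ge(\mu-1)\delta>\mu k/4$. Moreover, $n>kb/\mu>k^2/(2\mu)$. Together,
$$\varepsilon^4>\frac{\mu^2}{16k^2}>\frac{\mu}{32n}\ge\frac1{16n}.$$
This proves (b). ∎

### B.3 Proof of Theorem 2

Write $[j]=(q^j-1)/(q-1)$, and let $V=\mathbb F_q^{2D+1}$. The Grassmann graph on the $D$-dimensional subspaces of $V$ is distance-regular of diameter $D$, with
$$k=q[D][D+1],\qquad\lambda=q[D]+q[D+1]-q-1,\qquad\mu=(q+1)^2.$$
The common neighbours of two vertices at distance two induce a $(q+1)\times(q+1)$ rook's graph [3, Section 9.3]. For every edge, the bipartite graph between $A$ and $B$ is therefore regular of degree $\mu-1-2q=q^2$. It has a perfect matching, and transporting along it shows that $\kappa=\lambda/k$. Note that $\lambda/k<1/[2]+1/[3]<1/q$.

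Fix a hyperplane $\Pi$ of $V$. The *twisted Grassmann graph* has two kinds of vertices: the $(D+1)$-spaces not contained in $\Pi$, and the $(D-1)$-spaces contained in $\Pi$. Two vertices of the same kind are adjacent if their intersection has codimension one in each. Two of different kinds are adjacent if one contains the other. Van Dam and Koolen [9] prove that this graph is distance-regular with the intersection array of the Grassmann graph.

Consider an edge $x\subset y$ between the two kinds. In the projective space of $V/x$, the vertex $y$ is a line not contained in the hyperplane $\Pi/x$. Let $a$ be another such line, disjoint from $y$. Then $a\in A$.

Of the $(q+1)^2$ lines meeting both $a$ and $y$, exactly one lies in $\Pi/x$. The other $\mu-1$ are vertices adjacent to $a$, $y$ and $x$. Hence $a$ is stranded.

There are $q^4\binom D2_q$ lines disjoint from $y$, of which $q^2\binom D2_q$ lie in $\Pi/x$. So $\delta(xy)\ge q^2(q-1)[D][D-1]$, and
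$$\frac{\delta(xy)-1}{k}\ge\frac{(q-1)(q^D-q)}{q^{D+1}-1}-\frac1k.$$
The right-hand side increases with $D$. At $D=2$ it equals
$$1-\frac2q+\frac{q+2}{q(q^2+q+1)}-\frac1k\ \ge\ 1-\frac2q.$$
By Proposition 1, these edges have curvature at most $\lambda/k-(1-2/q)<-1+3/q$. Every vertex lies on at least two of them, so they contain a cycle. Comparing the diagrams $\mathcal D_1$ as in Theorem 1 completes the proof. ∎

### B.4 Planting Deficiencies

We first recall the construction of [10, 17]. Take an index set $I$ of size $q+2$, and for each $i\in I$ a copy of $\mathbb F_q^2$, called *block* $i$. In block $i$, label the $q+1$ functionals $z_2$ and $z_1+sz_2$ ($s\in\mathbb F_q$) as $\varphi_{ij}$, $j\ne i$, in any order. We call $s$ the *slope* of $z_1+sz_2$.

Choose permutations $\sigma_{ij}=\sigma_{ji}^{-1}$ of $\mathbb F_q$. Join $z$ in block $i$ to $z'$ in block $j\ne i$ when
$$\varphi_{ji}(z')=\sigma_{ij}(\varphi_{ij}(z)).$$
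The neighbours of a vertex in any other block form a line, which we call *its line* in that block.

Two vertices of one block have the same line in exactly one other block, and disjoint lines in the rest. Two vertices of different blocks have non-parallel lines in each of the remaining $q$ blocks. The graph is therefore strongly regular with parameters $\mathcal P_q$, for every choice of permutations.

Now let $H$ be triangle-free. For each edge $e$, name its endpoints $x_e$ and $y_e$, and attach a non-empty set $P_e$ of new leaves to $x_e$. Call the resulting triangle-free graph $H^+$, and put
$$h=|V(H^+)|,\qquad\Gamma_e=\{x_e,y_e\}\cup P_e.$$
Regard $V(H^+)$ as a subset of $I$, and identify each $v\in V(H^+)$ with the origin of block $v$. These $h$ blocks and $h$ vertices are *planted*. All other blocks and vertices are *ordinary*.

In block $y_e$, let $\ell_e$ be the line $\varphi_{y_ex_e}=0$. For each $a\in P_e$, choose a line $\ell_a$ in this block on which $\varphi_{y_ea}$ is a non-zero constant. Let $\nu(a)$ be the number of points of $\ell_a\setminus\ell_e$ that lie on some $\ell_{a'}$ with $a'\in P_e\setminus\{a\}$.

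**Lemma 1.** *Suppose that $q$ exceeds an absolute constant and $h\le q/(200\ln q)$. Then the permutations can be chosen so that the planted vertices induce $H^+$,*
$$\delta(e)=|P_e|,\qquad\delta(x_ea)=|P_e|-\nu(a)\qquad(e\in E(H),\ a\in P_e),$$
*and all other edges have deficiency zero.*

**Proof.** For a planted vertex $v$ and a block $m\ne v$, put $t_m(v)=\sigma_{vm}(0)$. The line of $v$ in block $m$ is $\varphi_{mv}=t_m(v)$.

Three pairwise non-parallel lines $\varphi_r=t_r$ are concurrent exactly when $\sum_r\gamma_rt_r=0$, where $\sum_r\gamma_r\varphi_r=0$ is the linear relation between the three functionals. All three coefficients $\gamma_r$ are non-zero. So, for $a\in P_e$ and $m\notin\{x_e,y_e,a\}$, the lines of $x_e$, $y_e$ and $a$ in block $m$ are concurrent exactly when
$$t_m(a)=\alpha\,t_m(x_e)+\beta\,t_m(y_e),\tag{3}$$
for certain non-zero $\alpha,\beta$ depending on $m$ and $a$. We shall impose (3) in all these cases.

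*Step 1: permutations between planted blocks.* Fix a planted block $u$. We define the values $t_u(v)$ as follows.

- For $v\in V(H)\setminus\{u\}$, set $t_u(v)=0$ if $uv\in E(H^+)$. Otherwise leave $t_u(v)$ as a free variable.
- For $a\in P_e\setminus\{u\}$, set $t_u(a)=0$ if $u=x_e$. Use the line $\ell_a$ if $u=y_e$. Otherwise use (3).

Since $H^+$ is triangle-free, each use of (3) is a non-zero linear form in the free variables. Counting the free variables themselves, there are at most $h<q$ such forms. Some assignment makes all of them non-zero.

Now $t_u(v)=0$ exactly when $uv\in E(H^+)$. So $t_u(v)$ and $t_v(u)$ are both zero or both non-zero, and there is a permutation with $\sigma_{vu}(0)=t_u(v)$ and $\sigma_{vu}(t_v(u))=0$. Fix one for each pair of planted blocks. The planted vertices then induce $H^+$.

*Step 2: the remaining permutations.* For each ordinary block $m$, choose the values $t_m(v)$, $v\in V(H)$, independently and uniformly, and extend them to the leaves by (3). Given these values, choose all remaining permutations independently. For planted $v$ and ordinary $m$, let $\sigma_{vm}$ be uniform subject to $\sigma_{vm}(0)=t_m(v)$. Between two ordinary blocks, let it be uniform.

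*Step 3: lower bounds.* Let $a\in P_e$. The common neighbour of $a$ and $y_e$ in block $x_e$ is $x_e$. By (3), all their other common neighbours are adjacent to $x_e$. So $a$ is stranded for $e$, and $\delta(e)\ge|P_e|$.

Next consider the edge $xy=x_ea$. The set $S_a=\Gamma_e\setminus\{x_e,a\}$ lies in $A$ and has $|P_e|$ elements. The vertex $y_e$ is stranded, for the reason just given. For $a'\in P_e\setminus\{a\}$, equation (3) shows that the only possible neighbour of $a'$ in $B$ is the point $\ell_a\cap\ell_{a'}$. This point lies in $B$ exactly when it is not on $\ell_e$.

Each vertex of $S_a$ thus has at most one neighbour in $B$, and $|N(S_a)\cap B|=\nu(a)$. Consequently,
$$\max_{S\subseteq S_a}\bigl(|S|-|N(S)\cap B|\bigr)=|P_e|-\nu(a).\tag{4}$$

*Step 4: triples.* We claim that the following holds with probability $1-o(1)$: any three vertices in distinct blocks with more than $q/2$ common neighbours lie in a single $\Gamma_e$.

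Fix a triple contained in no $\Gamma_e$. For each ordinary block $m$ other than its own three, consider the event that its three lines in $m$ are concurrent. These events are independent, since they depend on disjoint sets of random choices.

Suppose first that the triple has an ordinary vertex $z$, in block $l$. The value $\sigma_{lm}(\varphi_{lm}(z))$ is prescribed only if $l$ is planted and $\varphi_{lm}(z)=0$, which happens for at most one $m$. For every other $m$, condition on $t_m$ and on the other two lines. The value is then uniform on at least $q-1$ elements, so the event has probability at most $1/(q-1)$.

Suppose instead that all three vertices are planted. Concurrency is then the vanishing of a linear form in $(t_m(v))_{v\in V(H)}$. The form has three summands, each supported on one vertex or one edge of $H$. If it were identically zero, each vertex in these supports would occur in at least two of them. The supports would then either form a triangle or all lie within one edge $e$. The first is impossible, and the second puts the triple in $\Gamma_e$. So the event has probability $1/q$.

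More than $q/2$ common neighbours would require at least $q/2-h-1\ge q/4$ of these events. This has probability at most $2^q(q-1)^{-q/4}$. A union bound over at most $n^3$ triples proves the claim.

*Step 5: Hall obstructions.* Let $xy$ be an edge, with $x$ in block $i$ and $y$ in block $j$. The $q-1$ vertices of $A$ in block $j$ have the same line in block $i$ as $y$, and that line contains all their common neighbours with $y$. The symmetric statement holds for the vertices of $B$ in block $i$. These vertices therefore form a component $K_{q-1,q-1}$ of the bipartite graph between $A$ and $B$. Removing it leaves sets $A^\circ$ and $B^\circ$ of size $q^2-q$, with the same deficiency.

We claim that, with probability $1-o(1)$, no ordered edge $xy$ admits sets $S\subseteq A^\circ$ and $R\subseteq B^\circ$ such that $S$ contains an ordinary vertex and
$$N(S)\cap B\subseteq R,\qquad|R|<|S|\le q^2/2.\tag{5}$$

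Fix $x$ and $y$. Condition on all values $t_m(v)$ and on all permutations involving $i$ or $j$. This determines whether $xy$ is an edge, as well as $A$, $B$ and $C$. Fix $S$ and $R$ of admissible sizes, and let $r\ge1$ be the number of ordinary vertices in $S$.

Call an ordinary block $m\notin\{i,j\}$ *thin* if it contains at most $2q/3$ vertices of $C\cup R$. As $|C\cup R|\le q+q^2/2$, the number of thin blocks is at least
$$q-h-\left(\frac{3q}4+\frac32\right)\ge\frac q5+1.$$

Let $a\in S$ lie in block $l$, and let $m\ne l$ be thin. Under (5), the common neighbour of $a$ and $y$ in block $m$ lies in $C\cup R$. This confines $\sigma_{lm}(\varphi_{lm}(a))$ to a fixed set of at most $2q/3$ values.

The vertices of $S$ in block $l$ lie on the line of $x$, on which $\varphi_{lm}$ is injective. Let $r_{lm}$ count those for which $\sigma_{lm}(\varphi_{lm}(a))$ is not prescribed, and put $r_{lm}=0$ if $m$ is not thin. The requirements for the pair $(l,m)$ hold with probability at most
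$$\left(\frac{2q/3}{q-1}\right)^{r_{lm}}\le(3/4)^{r_{lm}}.$$

Each ordinary vertex of $S$ is counted for all but at most one thin block, so $\sum r_{lm}\ge rq/5$. For each unordered pair $\{l,m\}$, keep only the direction with the larger count. Different unordered pairs are independent, so (5) holds with probability at most $(3/4)^{rq/10}$.

Since $|S|\le r+h$, there are at most $q^{4(r+h)}$ choices of $(S,R)$. The total failure probability is therefore at most
$$n^2q^{4h}\sum_{r\ge1}\bigl(q^4(3/4)^{q/10}\bigr)^r.$$
This is $o(1)$, because $q^{4h}\le e^{q/50}$ and $(3/4)^{q/10}\le e^{-q/36}$.

*Step 6: upper bounds.* Fix an outcome for which both claims hold, and let $xy$ be an edge with $\delta\ge1$. By Proposition 2, $\delta\le q$. By the König–Hall theorem, there are $S\subseteq A^\circ$ and $T\subseteq B^\circ$ with no edges between them and
$$|S|+|T|=q^2-q+\delta.$$
After exchanging $x$ and $y$ if necessary, $|S|\le|T|$. Put $R=B^\circ\setminus T$. Then $|R|=|S|-\delta$, so $S$ is non-empty and (5) holds. By Step 5, all vertices of $S$ are planted, and hence $|R|<h$.

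Each $a\in S$ has $q-1$ neighbours in $B\cup C$, and therefore more than $q/2$ in $C$. By Step 4, the vertices $x,y,a$ lie in some $\Gamma_e$. Two different sets $\Gamma_e$ share at most one vertex, so $e$ is the same for all $a\in S$. The set $\Gamma_e$ induces a star with centre $x_e$, and $x$ is adjacent to both $y$ and $a$. Hence $x=x_e$.

If $y=y_e$, then $S\subseteq P_e$ and $\delta\le|P_e|$. Otherwise $y\in P_e$ and $S\subseteq S_y$, so (4) gives $\delta\le|P_e|-\nu(y)$. These bounds match those of Step 3, and no other edge has positive deficiency. ∎

### B.5 Proof of Theorem 3

Take $|P_e|=w(e)+1$. Label the functionals so that $\varphi_{uv}$ has a slope whenever $u$ and $v$ are both planted. In block $y_e$, let $s_0$ be the slope assigned to $x_e$, and let $s_a$ be the slope assigned to $a\in P_e$. Choose
$$\ell_a:\quad z_1+s_az_2=(s_a-s_0)^2.$$
These lines avoid the origin, and $\ell_e$ is given by the same formula with slope $s_0$.

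For fixed $(z_1,z_2)$, the equation $z_1+sz_2=(s-s_0)^2$ has at most two solutions $s$. So no three of these lines are concurrent, and $\nu(a)=|P_e|-1$.

Lemma 1 now gives deficiency $w(e)+1$ on each edge $e$ of $H$, and deficiency at most $1$ on every other edge. Proposition 1 gives the stated curvatures. ∎

### B.6 Proof of Theorem 4

**Upper bound.** Proposition 2 gives $\delta\le q$, so the curvature takes values in a fixed set of size $q$. The two diagrams are determined by $2q$ multiplicities, each smaller than $n^2$. Hence $M(q)\le n^{4q}$.

**Lower bound.** Let $q$ be a large prime and $L=\lfloor q/(1200\ln q)\rfloor$. For $W\subseteq\{L+1,\dots,2L\}$, define
$$Z=\{1,\dots,4L\}\cup\{-(8L+1-2w):w\in W\}.$$
Since $24L<q$, we may regard $Z$ as a subset of $\mathbb F_q\setminus\{0\}$. A sum of at most three of its elements vanishes modulo $q$ only if it vanishes in $\mathbb Z$.

The negative elements have absolute value above $4L$. So no two elements of $Z$ sum to zero, and every zero-sum triple has exactly one negative element. Let $\rho(a)$ be the number of zero-sum three-element subsets of $Z$ that contain $a$. Then
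$$\rho\bigl(-(8L+1-2w)\bigr)=w\quad(w\in W),\qquad\rho(a)\le|W|\le L\quad(1\le a\le4L).$$

Apply Lemma 1 with $H$ a single edge $e$ and with $P_e$ indexed by $Z$. This is allowed because $h\le5L+2\le6L$. In block $y_e$, assign slope $0$ to $x_e$ and slope $a$ to $a\in Z$, and choose
$$\ell_a:\quad z_1+az_2=a^3.$$
The line $\ell_e$ is the case $a=0$.

A point $(z_1,z_2)$ lies on the line of slope $a$ exactly when $a$ is a root of $X^3-z_2X-z_1$. So no four of these lines are concurrent, and three are concurrent exactly when their slopes sum to zero. In particular, no two lines indexed by $Z$ meet on $\ell_e$. It follows that
$$\nu(a)=|Z|-1-\rho(a),\qquad\delta(x_ea)=1+\rho(a).$$

By Proposition 1, the integer $\lambda-k\kappa$ equals $\rho(a)$ on the edge $x_ea$. It equals $|Z|-1>2L$ on $e$, and it is zero on all other edges. Its values in $\{L+1,\dots,2L\}$ are therefore exactly the elements of $W$.

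The edges of curvature below $\lambda/k$ form a star, so each of them contributes a point to $\mathcal D_0$. Thus $\mathcal D_0$ determines $W$, and $M(q)\ge2^L$. ∎
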